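\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\TV}[1]{\lvert #1\rvert_{BV(\Omega)}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dist}{dist}

\title{Sharp parameter rules for a penalty scheme in $BV(\Omega)$\\ with non-constant bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

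\begin{document}
\maketitle

\noindent{\bfseries Abstract.}
We determine when the smoothing and penalty scheme of Natemeyer and Wachsmuth remains valid for non-constant bounds in dimension $n\ge2$.
Its limit points are stationary for all smooth objectives and all $L^\infty$-bounds that admit a feasible point if and only if the product of the smoothing and the penalty parameter stays bounded.
A second condition, the convergence of a series, decides whether the whole sequence of iterates can converge to a non-stationary point.
If the series converges, this happens for a strongly convex objective and an arbitrarily small $W^{1,1}$-perturbation of constant bounds, although the residuals of the termination criterion tend to zero.
We also find both thresholds for bounds in $W^{1,p}\cap L^\infty$, $1<p<2$.

\section{Introduction}

Throughout, $\Omega\subset\R^n$, $n\ge2$, is a bounded Lipschitz domain. We are concerned with the problem
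\begin{equation}\label{P}
\min_{u\in U_{ad}\cap BV(\Omega)} J(u):=f(u)+\TV{u},
\end{equation}
where $f:L^2(\Omega)\to\R$ is continuously differentiable, but need not be convex, and
\[
U_{ad}:=\{u\in L^2(\Omega):\ u_a\le u\le u_b\ \text{a.e. in }\Omega\}.
\]
Natemeyer and Wachsmuth \cite{NW} replace $|\nabla u|$ by $\sqrt{\epsilon+|\nabla u|^2}+\epsilon|\nabla u|^2$, penalize the constraints with a parameter $\rho$, and compute stationary points $u_k$ of the resulting problems for $\epsilon_k\searrow0$ and $\rho_k\to\infty$.
For constant $u_a,u_b$ they prove that limit points are stationary for \eqref{P}, with no relation between $\epsilon_k$ and $\rho_k$.
Their proof rests on an $L^2$-bound for the multipliers, and they leave non-constant bounds open.
In their experiments with such bounds, the multipliers appear to be unbounded in one of two cases.

We show how far this convergence result can be extended. There are three main findings.
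\begin{enumerate}[label=(\Alph*)]
\item If $(\epsilon_k\rho_k)$ is bounded, then all limit points are stationary for arbitrary $u_a,u_b\in L^\infty(\Omega)$ with $U_{ad}\cap BV(\Omega)\ne\emptyset$, see Theorem \ref{thm:conv}. For every other parameter sequence there is a counterexample. The choice $\epsilon_k\rho_k=1$ used in the computations of \cite{NW} lies exactly on this threshold.

\item Beyond the threshold, a series $\Sigma$ formed from the parameters takes over. If it diverges, then at least one limit point is stationary, provided that $(\nabla f(u_k))$ is bounded. If it converges, then there is an upper bound, arbitrarily close in $W^{1,1}(\Omega)$ to a given constant, which the scheme mistakes for a prescribed smaller constant, see Theorem \ref{thm:counter}. The termination criterion of \cite{NW} does not detect this. On a cube, the scheme can even fail for a bound in $C^\infty(\Omega)\cap W^{1,1}(\Omega)$, see Theorem \ref{thm:smooth}.

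\item For bounds in $W^{1,p}(\Omega)\cap L^\infty(\Omega)$, $1<p<2$, the same picture holds with $\epsilon_k^p\rho_k^{2-p}$ in place of $\epsilon_k\rho_k$, and with a logarithmic correction if $n=2$. For bounds in $H^1(\Omega)\cap L^\infty(\Omega)$ or in $C(\bar\Omega)$, no coupling is needed.
\end{enumerate}
For instance, let $\epsilon_k=2^{-k}$ and $\rho_k=k^\beta2^k$. For $L^\infty$-bounds, the scheme is reliable if $\beta=0$, it is reliable only along a subsequence if $0<\beta\le2$, and it can converge to a wrong point if $\beta>2$.
All results concern the scheme in function space. Stationarity is understood as a variational inequality, and we make no claim about multipliers in $L^2(\Omega)$.

The threshold has a simple explanation if $n\ge3$. Let the upper bound have a hole of radius $r$. A feasible function pays about $r^{n-1}$ in total variation for it. An iterate either follows the hole at the additional price $\epsilon r^{n-2}$, or ignores it at the price $\rho r^n$. For $r=\sqrt{\epsilon/\rho}$, both prices equal $\sqrt{\epsilon\rho}\,r^{n-1}$.

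The smoothing by $\sqrt{\epsilon+|\nabla u|^2}$ goes back to \cite{AV}. For control problems without bounds, its combination with an $H^1$-term is analyzed in \cite{HM}.
Apart from \cite{NW}, the closest work is that of Hinterm\"uller, Rautenberg, and R\"osel \cite{HRR}. They relate the consistency of combined Moreau--Yosida and Tikhonov regularizations to the density of regular feasible functions, and they give obstacles for which density fails.
Density fails in our setting as well, and we identify the parameter sequences that overcome this. We are not aware of an earlier characterization of this kind.
In the borderline case, the regularized functionals need not $\Gamma$-converge to that of \eqref{P}, see Remark \ref{rem:gamma}.

Our counterexamples use the classical effect of many small holes \cite{CM,DML}, here superposed on infinitely many scales.
Our convergence proof needs one-sided approximations of $BV$-functions. Such approximations in $W^{1,1}$ are due to Carriero, Dal Maso, Leaci, and Pascali \cite{CDLP}; see \cite{SS} for obstacle problems in $BV(\Omega)$.
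We need them in $H^{1/2}$, which does not contain $W^{1,1}\cap L^\infty$, see \cite{BM}. The construction combines high level sets of mollified characteristic functions, as in \cite{CTZ,CT}, with the covering argument of the boxing inequality \cite{Gustin}. Similar coverings are used in \cite{GHL}.

Section \ref{sec:2} collects the background and describes the scheme. Convergence is proven in Section \ref{sec:3}, and the counterexamples are constructed in Section \ref{sec:4}. Section \ref{sec:5} combines both into a classification of all parameter sequences.

\section{Preliminaries and Background}\label{sec:2}

We will use the following standard facts.

\begin{proposition}\label{prop:BV}
\begin{enumerate}[label=(\arabic*)]
\item Bounded subsets of $BV(\Omega)$ are pre-compact in $L^1(\Omega)$, and $\TV{\cdot}$ is lower semicontinuous in $L^1(\Omega)$.
\item For $v\in BV(\Omega)\cap L^2(\Omega)$ there are $v_i\in C^\infty(\bar\Omega)$ with $v_i\to v$ in $L^2(\Omega)$ and $\TV{v_i}\to\TV v$.
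\item Each $v\in BV(\Omega)$ has a compactly supported extension $\tilde v\in BV(\R^n)$ with $|\nabla\tilde v|(\partial\Omega)=0$. For Borel sets $B$ we have $|\nabla\tilde v|(B)=\int_\R|\nabla\chi_{\{\tilde v>t\}}|(B)\dd t$.
\item A set $A\subset\R^n$ of finite perimeter has density $1/2$ at $|\nabla\chi_A|$-almost every point. If $A$ occupies exactly half of a ball $B_r(x)$, then $r^{n-1}\le C|\nabla\chi_A|(B_r(x))$.
\item For $w\in W^{1,p}(\R^n)$, $1<p<\infty$, there is a non-negative $m\in L^p(\R^n)$ with $|w(x)-w(y)|\le|x-y|(m(x)+m(y))$ for almost all $x,y$.
\end{enumerate}
\end{proposition}
\begin{proof}
For (1), (3), and (4) see \cite[Chapter 3]{AFP}, in particular Proposition 3.21 and Theorems 3.23, 3.40, 3.59, and 3.61 there. For (2) see \cite[Proposition 2.1]{NW}, and for (5) see \cite{Haj}.
\end{proof}

\paragraph{Notation.}
We write $\|\cdot\|_q$ for the norm of $L^q(\Omega)$ and $(\cdot,\cdot)$ for the inner product of $L^2(\Omega)$. Further, $u\wedge w:=\min(u,w)$, $u\vee w:=\max(u,w)$, and $u_+:=u\vee0$. Recall that
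\begin{equation}\label{eq:lattice}
\|\nabla(u\wedge w)\|_1+\|\nabla(u\vee w)\|_1=\|\nabla u\|_1+\|\nabla w\|_1\qquad\forall u,w\in W^{1,1}(\Omega).
\end{equation}
For $w,v\in BV(\Omega)\cap L^2(\Omega)$ we set
\[
\Delta(w,v):=\|w-v\|_2+\big(\TV w-\TV v\big)_+ .
\]
Then $\Delta(z,v)\le\Delta(z,w)+\Delta(w,v)$. Constants $C$ may change from line to line, but they never depend on $k$.

\subsection{Standing assumption}

\begin{assumption}\label{ass}
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} $f:L^2(\Omega)\to\R$ is continuously Fr\'echet differentiable.
\item $u_a,u_b\in L^\infty(\Omega)$ and $U_{ad}\cap BV(\Omega)\neq\emptyset$.
\item $\epsilon_k\in(0,1)$ and $\rho_k>0$ satisfy $\epsilon_k\to0$ and $\rho_k\to\infty$.
\end{enumerate}
\end{assumption}

We denote by $\mathcal B_1$ the set of \emph{all} pairs $(u_a,u_b)$ that satisfy (A2). For $1<p<2$, the set $\mathcal B_p$ consists of those pairs in $\mathcal B_1$ for which $u_a,u_b\in W^{1,p}(\Omega)$.

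A function $u\in U_{ad}\cap BV(\Omega)$ is \emph{stationary} for \eqref{P} if
\begin{equation}\label{eq:stat}
(\nabla f(u),v-u)+\TV v-\TV u\ge0\qquad\forall v\in U_{ad}\cap BV(\Omega).
\end{equation}
This is the optimality condition of \cite[Theorem 2.5]{NW}, written as a variational inequality. For convex $f$ it characterizes the solutions of \eqref{P}.

\subsection{The regularization scheme}

Following \cite{NW}, let $\psi_\epsilon(t):=\sqrt{\epsilon+|t|^2}+\epsilon|t|^2$ and
\[
{\max}_\rho(s):=\begin{cases}s_+&\text{if }|s|\ge\frac1{2\rho},\\ \frac\rho2\big(s+\frac1{2\rho}\big)^2&\text{if }|s|\le\frac1{2\rho}.\end{cases}
\]
The $k$-th iterate is any solution $u_k\in H^1(\Omega)$ of
\begin{equation}\label{eq:scheme}
\int_\Omega\nabla f(u_k)v+\psi_{\epsilon_k}'(\nabla u_k)\cdot\nabla v-\lambda_k^av+\lambda_k^bv\dd x=0\qquad\forall v\in H^1(\Omega),
\end{equation}
where $\lambda^a_k:={\max}_{\rho_k}(\rho_k(u_a-u_k))$ and $\lambda^b_k:={\max}_{\rho_k}(\rho_k(u_k-u_b))$.
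Iterates exist by the direct method if $f$ is bounded from below and weakly lower semicontinuous, and they are unique if $f$ is also strictly convex.
Limit points are always taken in the norm of $L^2(\Omega)$. The termination criterion in \cite[Section 5]{NW} asks that the residuals
\begin{align*}
R_k^\rho&:=\|(u_a-u_k)_+\|_2+\|(u_k-u_b)_+\|_2+(\lambda_k^a,u_a-u_k)+(\lambda_k^b,u_k-u_b),\\
R_k^\epsilon&:=\int_\Omega|\nabla u_k|-\frac{|\nabla u_k|^2}{\sqrt{\epsilon_k+|\nabla u_k|^2}}\dd x
\end{align*}
are small.

Our conditions on the parameters involve the following quantities. For $1\le p<2$ let
\begin{equation}\label{eq:kappa}
L_k:=\begin{cases}\ln(e+\epsilon_k\rho_k)&\text{if }n=2,\\1&\text{if }n\ge3,\end{cases}\qquad
\ell_k:=\sqrt{\frac{\epsilon_k}{\rho_kL_k}},\qquad
\kappa_k:=\rho_k\ell_k^p=\Big(\frac{\epsilon_k^p\rho_k^{2-p}}{L_k^p}\Big)^{1/2}.
\end{equation}
Define $j_k\in\Z$ by $2^{-j_k}\le\ell_k<2^{1-j_k}$. Since $j_k\to\infty$, each value is taken only finitely often. We put
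\begin{equation}\label{eq:Sigma}
\sigma_j:=\max\{\kappa_k^{-1}:\ j_k=j\},\qquad \Sigma:=\sum_{j\in\Z}\sigma_j,
\end{equation}
where $\max\emptyset:=0$. If $(\kappa_k)$ is bounded, then $\Sigma=\infty$. For $p=1$, the sequence $(\kappa_k)$ is bounded if and only if $(\epsilon_k\rho_k)$ is bounded.

\section{Convergence analysis}\label{sec:3}

\subsection{A-priori bounds}

Let $g_k:=-\nabla f(u_k)$. For $w\in H^1(\Omega)$ we define
\[
E_k(w):=\|\nabla w\|_1+\epsilon_k\|\nabla w\|_2^2+\frac{\rho_k}2\|(u_a-w)_+\|_2^2+\frac{\rho_k}2\|(w-u_b)_+\|_2^2.
\]
The last two terms add up to $\frac{\rho_k}2\dist(w,U_{ad})^2$, where the distance is that of $L^2(\Omega)$.

\begin{lemma}\label{lem:min}
With $\delta_k:=(\sqrt{\epsilon_k}+\rho_k^{-3})|\Omega|\to0$ we have
\begin{equation}\label{eq:min}
E_k(u_k)\le E_k(w)+(g_k,u_k-w)+\delta_k\qquad\forall w\in H^1(\Omega).
\end{equation}
\end{lemma}
\begin{proof}
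Let $\Pi_\rho(s):=\int_{-\infty}^s{\max}_\rho(\rho t)\dd t$. By \eqref{eq:scheme}, $u_k$ is a critical point, and hence a minimizer, of the convex functional
\[
w\mapsto\int_\Omega\psi_{\epsilon_k}(\nabla w)+\Pi_{\rho_k}(u_a-w)+\Pi_{\rho_k}(w-u_b)-g_kw\dd x.
\]
It remains to note that $0\le\psi_\epsilon(t)-|t|-\epsilon|t|^2\le\sqrt\epsilon$ and $0\le\Pi_\rho(s)-\frac\rho2s_+^2\le\frac1{24\rho^3}$.
\end{proof}

In what follows, $K$ denotes an infinite subset of $\N$.

\begin{lemma}\label{lem:feas}
Suppose $\|g_k\|_2\le C(1+\|u_k\|_2)$ for $k\in K$. Then $\dist(u_k,U_{ad})\to0$ along $K$, and $(u_k)_{k\in K}$ and $(g_k)_{k\in K}$ are bounded in $L^2(\Omega)$. If a subsequence of $(u_k)_{k\in K}$ converges in $L^1(\Omega)$, then it converges in $L^2(\Omega)$ to an element of $U_{ad}$.
\end{lemma}
\begin{proof}
Let $D_k:=\dist(u_k,U_{ad})$, so that $\|u_k\|_2\le C+D_k$. For fixed $w\in H^1(\Omega)$, inequality \eqref{eq:min} gives
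\[
D_k^2\le\dist(w,U_{ad})^2+C_w\rho_k^{-1}(1+D_k^2).
\]
Thus $\limsup D_k\le\dist(w,U_{ad})$. As $H^1(\Omega)$ is dense in $L^2(\Omega)$, we get $D_k\to0$. The other claims follow because $U_{ad}$ is closed and bounded in $L^\infty(\Omega)$.
\end{proof}

In particular, $(\nabla f(u_k))$ is bounded whenever $\nabla f$ grows at most linearly.

\subsection{Preliminary convergence results}

The key observation is that a feasible function only has to be approximated with respect to one bound at a time. For $v\in BV(\Omega)\cap L^2(\Omega)$ let
\[
e_k^b(v):=\inf_{w\in H^1(\Omega)}\Big\{\Delta(w,v)+\epsilon_k\|\nabla w\|_2^2+\rho_k\|(w-u_b)_+\|_2^2\Big\}.
\]
Define $e_k^a(v)$ in the same way with $(u_a-w)_+$ in place of $(w-u_b)_+$. Clearly,
\begin{equation}\label{eq:triangle}
e_k^b(v)\le e_k^b(w)+\Delta(w,v).
\end{equation}
Every statement on $e_k^b$ has a counterpart for $e_k^a$, obtained by passing to the bounds $(-u_b,-u_a)$.

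\begin{proposition}\label{prop:abstract}
Suppose that
\begin{equation}\label{eq:R}
e_k^a(v)+e_k^b(v)\to0\ \text{ along }K\qquad\forall v\in U_{ad}\cap BV(\Omega).
\end{equation}
Then every limit point of $(u_k)_{k\in K}$ is stationary for \eqref{P}. If $(g_k)_{k\in K}$ is bounded in $L^2(\Omega)$, then $(u_k)_{k\in K}$ is pre-compact in $L^2(\Omega)$.
\end{proposition}
\begin{proof}
By \ref{A1}, $(g_k)$ is bounded along every convergent subsequence of $(u_k)$. Hence we may assume for both claims that $(g_k)_{k\in K}$ is bounded.

Let $v\in U_{ad}\cap BV(\Omega)$. Choose $w_k,w_k'\in H^1(\Omega)$ for which the expressions in $e_k^b(v)$ and $e_k^a(v)$, respectively, tend to zero.
Passing from $u_k$ to $u_k\vee w_k$ does not increase the violation of the lower bound. With \eqref{eq:lattice} we find
\[
E_k(u_k\vee w_k)\le E_k(u_k)+\|\nabla w_k\|_1-\|\nabla(u_k\wedge w_k)\|_1+\epsilon_k\|\nabla w_k\|_2^2+\frac{\rho_k}2\|(w_k-u_b)_+\|_2^2.
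\]
We insert this into \eqref{eq:min} and use $u_k\vee w_k-u_k=w_k-u_k\wedge w_k$. The term $E_k(u_k)$, for which we have no bound, cancels. What remains is
\begin{equation}\label{eq:wedge}
\|\nabla(u_k\wedge w_k)\|_1-(g_k,u_k\wedge w_k)\le\TV v-(g_k,v)+o(1).
\end{equation}
Testing with $u_k\wedge w_k'$ gives in the same way
\begin{equation}\label{eq:vee}
\|\nabla(u_k\vee w_k')\|_1-(g_k,u_k\vee w_k')\le\TV v-(g_k,v)+o(1).
\end{equation}

By these estimates and Lemma \ref{lem:feas}, the functions $y_k:=u_k\wedge w_k+u_k\vee w_k'-v$ are bounded in $BV(\Omega)$. Since $u_k=u_k\wedge v+u_k\vee v-v$, we have
\[
\|y_k-u_k\|_2\le\|w_k-v\|_2+\|w_k'-v\|_2\to0.
\]
So $(u_k)_{k\in K}$ is pre-compact in $L^1(\Omega)$, with limit points in $BV(\Omega)$. By Lemma \ref{lem:feas}, it is pre-compact in $L^2(\Omega)$, and the limit points belong to $U_{ad}$.

Let $u^*$ be a limit point and set $G(v):=\TV v+(\nabla f(u^*),v)$. Passing to the limit in \eqref{eq:wedge} and \eqref{eq:vee} yields
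\[
G(u^*\wedge v)\le G(v),\qquad G(u^*\vee v)\le G(v)\qquad\forall v\in U_{ad}\cap BV(\Omega).
\]
We apply the second inequality to $u^*\wedge v\in U_{ad}\cap BV(\Omega)$ and obtain $G(u^*)\le G(u^*\wedge v)\le G(v)$. This is \eqref{eq:stat}.
\end{proof}

\subsection{One-sided approximation}

For $1\le p<2$, let $X_p$ be the vector space of all compactly supported $w\in W^{1,1}(\R^n)\cap L^\infty(\R^n)$ with
\[
[w]_p^2:=\int_{\R^n}\int_{\R^n}\frac{|w(x)-w(y)|^2}{|x-y|^{n+p}}\dd x\dd y<\infty.
\]
This is the squared seminorm of $H^{p/2}(\R^n)$. The space $X_p$ contains all compactly supported Lipschitz functions.
We first approximate feasible functions by elements of $X_p$ that lie below $u_b$. Then we estimate $e_k^b$ on $X_p$.

\begin{lemma}\label{lem:BV}
Let $v\in BV(\Omega)\cap L^\infty(\Omega)$ and $\eta>0$. Then there is $w\in X_1$ with $w\le v$ a.e.\ in $\Omega$ and $\Delta(w,v)\le\eta$.
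\end{lemma}
\begin{proof}
\emph{Step 1.} Let $v=\chi_A$, where $A\subset\R^n$ is a bounded set of finite perimeter with $|\nabla\chi_A|(\partial\Omega)=0$. For $\tau\in(0,1)$ set
\[
q_\tau(x):=\frac{|B_\tau(x)\setminus A|}{|B_\tau(x)|},\qquad\theta:=2^{-n-2},\qquad y_\tau:=1-\frac{q_\tau\wedge\theta}\theta.
\]
The function $y_\tau$ is Lipschitz with compact support, $0\le y_\tau\le1$, and $y_\tau\to\chi_A$ in $L^2(\Omega)$ as $\tau\to0$.
Since $q_\tau$ is a mollification of $1-\chi_A$, we have
\[
\limsup_{\tau\to0}\|\nabla q_\tau\|_1\le|\nabla\chi_A|(\bar\Omega)=\TV{\chi_A}.
\]
Lower semicontinuity gives $\liminf\|\nabla(q_\tau\vee\theta)\|_1\ge(1-\theta)\TV{\chi_A}$. By \eqref{eq:lattice}, it follows that $\limsup\|\nabla(q_\tau\wedge\theta)\|_1\le\theta\TV{\chi_A}$. Hence $\Delta(y_\tau,\chi_A)\to0$.

The inequality $y_\tau\le\chi_A$ holds almost everywhere outside the bounded set
\[
N_\tau:=\{x:\ q_\tau(x)<\theta,\ \lim_{r\to0}q_r(x)=1\}.
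\]
Let $x\in N_\tau$. For $y\in B_{\tau/2}(x)$ we have $B_{\tau/2}(y)\subset B_\tau(x)$, and so $q_{\tau/2}(y)\le2^n\theta=\frac14$.
In particular $q_{\tau/2}(x)\le\frac14$, and there is $r_x\in(0,\tau/2)$ with $q_{r_x}(x)=\frac12$.
Vitali's covering lemma provides countably many disjoint balls $B_{r_\nu}(x_\nu)$ among the $B_{r_x}(x)$ such that the balls $B_{5r_\nu}(x_\nu)$ cover $N_\tau$. By Proposition \ref{prop:BV}(4) and dominated convergence,
\begin{equation}\label{eq:box}
\sum_\nu r_\nu^{n-1}\le C|\nabla\chi_A|\big(\{q_{\tau/2}\le\tfrac14\}\big)\to0\qquad\text{as }\tau\to0.
\end{equation}

Let $\gamma(x):=1\wedge(6-|x|)_+$, $\gamma_\nu:=\gamma((\cdot-x_\nu)/r_\nu)$, and $\Gamma_\tau:=\sup_\nu\gamma_\nu$, with $\Gamma_\tau:=0$ if $N_\tau$ is empty. By scaling,
\[
\|\gamma_\nu\|_{W^{1,1}(\R^n)}+[\gamma_\nu]_1^2\le Cr_\nu^{n-1}.
\]
Moreover, $|\nabla\Gamma_\tau|\le\sum_\nu|\nabla\gamma_\nu|$ and $|\Gamma_\tau(x)-\Gamma_\tau(y)|^2\le\sum_\nu|\gamma_\nu(x)-\gamma_\nu(y)|^2$.
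Thus $\Gamma_\tau\in X_1$. By \eqref{eq:box} and $0\le\Gamma_\tau\le1$, we have $\Gamma_\tau\to0$ in $W^{1,1}(\R^n)$ and in $L^2(\R^n)$.
Since $\Gamma_\tau=1$ on $N_\tau$, the function $w:=y_\tau-\Gamma_\tau$ has the required properties for small $\tau$.

\emph{Step 2.} Let $v$ be general. After adding a constant, we may assume $0\le v\le M$. Let $\tilde v$ be the extension from Proposition \ref{prop:BV}(3), let $A_t:=\{\tilde v>t\}$, and let $h:=M/N$ with $N\in\N$.
By the coarea formula, there are $t_i\in(ih,(i+1)h)$, $i=1,\dots,N-1$, such that Step 1 applies to $A_{t_i}$ and
\[
h\TV{\chi_{A_{t_i}}}\le\int_{ih}^{(i+1)h}\TV{\chi_{A_t}}\dd t.
\]
Then $v-2h\le h\sum_i\chi_{A_{t_i}}\le v$ in $\Omega$, and $h\sum_i\TV{\chi_{A_{t_i}}}\le\TV v$.
Let $w^{(i)}$ be given by Step 1 for $A_{t_i}$ with tolerance $h$. The function $w:=h\sum_iw^{(i)}\in X_1$ satisfies $w\le v$ in $\Omega$ and $\Delta(w,v)\le(2|\Omega|^{1/2}+M)h$. We choose $N$ large.
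\end{proof}

\begin{lemma}\label{lem:Sob}
Let $1<p\le2$, $b\in W^{1,p}(\Omega)\cap L^\infty(\Omega)$, and $v\in BV(\Omega)\cap L^\infty(\Omega)$ with $v\le b$. For $\eta>0$ there is $w\in W^{1,p}(\Omega)\cap L^\infty(\Omega)$ with $w\le b$ and $\Delta(w,v)\le\eta$. If $p<2$, then $w$ extends to an element of $X_p$.
\end{lemma}
\begin{proof}
Take $v_i$ from Proposition \ref{prop:BV}(2). Then $v_i\wedge b\to v$ and $v_i\vee b\to b$ in $L^2(\Omega)$. By \eqref{eq:lattice} and lower semicontinuity, $\limsup\|\nabla(v_i\wedge b)\|_1\le\TV v$. So we can take $w:=v_i\wedge b$ with $i$ large.

Extend $w$ to a bounded, compactly supported function in $W^{1,p}(\R^n)$. For $p<2$, Proposition \ref{prop:BV}(5) gives
\[
[w]_p^2\le C\int_{\R^n}\int_{\R^n}\frac{(1\wedge|h|m(x))^2}{|h|^{n+p}}\dd h\dd x=C\int_{\R^n}m^p\dd x<\infty.\qedhere
\]
\end{proof}

For $w\in X_p$ and $i,j\in\Z$, we put $\vartheta:=1-p/2$ and
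\[
\omega_i(w):=2^{i(n+p)}\iint_{|x-y|<2^{1-i}}|w(x)-w(y)|^2\dd x\dd y,\qquad
\bar\omega_j(w):=\sum_{i\in\Z}2^{-\vartheta|i-j|}\omega_i(w).
\]
Summing geometric series, we obtain
\begin{equation}\label{eq:sum}
\sum_{j\in\Z}\bar\omega_j(w)\le C\sum_{i\in\Z}\omega_i(w)\le C[w]_p^2<\infty.
\end{equation}

\begin{lemma}\label{lem:recovery}
Let $w\in X_p$ with $w\le u_b$ a.e.\ in $\Omega$. If $\kappa_k\bar\omega_{j_k}(w)\to0$ along $K$, then $e_k^b(w)\to0$ along $K$.
\end{lemma}
\begin{proof}
We omit the index $k$ and the argument of $\omega_i$ and $\bar\omega_j$; in particular $j=j_k$. Let $w_i$ be the convolution of $w$ with a standard mollifier of radius $2^{-i}$. Then $\Delta(w_i,w)\to0$ as $i\to\infty$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:moll}
\|w_i-w\|_2^2\le C2^{-ip}\omega_i,\qquad\|\nabla w_i\|_2^2\le C2^{i(2-p)}\omega_i.
\end{equation}
Since $\epsilon\ell^{p-2}=L\kappa$ and $2-p=2\vartheta$, we have
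\begin{equation}\label{eq:scales}
\epsilon\,2^{i(2-p)}\omega_i\le C\,2^{-\vartheta(j-i)}L\kappa\bar\omega_j\qquad\text{for }i\le j.
\end{equation}
Consequently,
\begin{equation}\label{eq:wj}
\rho\|(w_j-u_b)_+\|_2^2\le\rho\|w_j-w\|_2^2\le C\kappa\bar\omega_j,\qquad\epsilon\|\nabla w_j\|_2^2\le CL\kappa\bar\omega_j.
\end{equation}
This proves the claim for $n\ge3$. For $n=2$, let $T:=\epsilon/\ell=\sqrt{\epsilon\rho L}$. Then $L\le\ln(e+T^2)$, so \eqref{eq:wj} also settles all indices with $T\le256$.

Now let $n=2$ and $T>256$, so that $L\le3\ln T$. To remove the factor $L$ in \eqref{eq:wj}, we mollify on a coarser scale and correct the result by logarithmic cut-off functions.
Choose $r=2^{-m}$ with $\frac12\sqrt{\epsilon\ell}<r\le\sqrt{\epsilon\ell}$. Then $m\to\infty$ as $k\to\infty$, and
\[
2^{j-m}\ge\tfrac12\sqrt T>1,\qquad\ln\frac\epsilon{2r}\ge\ln\frac{\sqrt T}2\ge\frac L{12}.
\]
By \eqref{eq:moll} and \eqref{eq:scales},
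\begin{equation}\label{eq:wm}
\epsilon\|\nabla w_m\|_2^2\le CT^{-\vartheta/2}L\kappa\bar\omega_j\le C\kappa\bar\omega_j.
\end{equation}

Fix $\eta>0$, and let $x_1,\dots,x_N$ be a maximal family of points in the bounded set $S:=\{w_m-w_j>\eta\}\subset\R^2$ with mutual distances at least $2r$.
The balls $B_r(x_\nu)$ are disjoint, and the balls $B_{2r}(x_\nu)$ cover $S$. For $m\le i<j$, Jensen's inequality yields
\[
\sum_{\nu=1}^N|w_{i+1}(x_\nu)-w_i(x_\nu)|^2\le C2^{4i}\sum_{\nu=1}^N\iint_{B_{2^{-i}}(x_\nu)^2}|w(x)-w(y)|^2\dd x\dd y\le C2^{i(2-p)}\omega_i.
\]
We take square roots and sum over $i$. The triangle inequality in $\R^N$ and \eqref{eq:scales} show $\eta\sqrt N\le C(L\kappa\bar\omega_j/\epsilon)^{1/2}$, that is,
\[
N\epsilon/L\le C\eta^{-2}\kappa\bar\omega_j.
\]

Let $\gamma(x):=1\wedge\big(\ln\frac\epsilon{|x|}\big/\ln\frac\epsilon{2r}\big)_+$. Then $\gamma=1$ on $B_{2r}(0)$, and
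\[
\int_{\R^2}|\nabla\gamma|+\epsilon|\nabla\gamma|^2\dd x\le\frac{4\pi\epsilon}{\ln(\epsilon/2r)}\le\frac{C\epsilon}L.
\]
Set $\Gamma:=\max_\nu\gamma(\cdot-x_\nu)$, with $\Gamma:=0$ if $N=0$. Using the Sobolev inequality $\|\Gamma\|_{L^2(\R^2)}\le C\|\nabla\Gamma\|_{L^1(\R^2)}$, we obtain
\begin{equation}\label{eq:Gamma}
\|\Gamma\|_2+\|\nabla\Gamma\|_1+\epsilon\|\nabla\Gamma\|_2^2\le CN\epsilon/L\le C\eta^{-2}\kappa\bar\omega_j.
\end{equation}
The function $z:=w_m-\eta-2\|w\|_{L^\infty(\R^2)}\Gamma$ satisfies $z\le w_j$ everywhere. We insert it into the definition of $e_k^b(w)$. The first estimate in \eqref{eq:wj}, together with \eqref{eq:wm} and \eqref{eq:Gamma}, gives $\limsup e_k^b(w)\le\eta|\Omega|^{1/2}$ along the remaining indices. As $\eta$ was arbitrary, the proof is complete.
\end{proof}

\subsection{Convergence of iterates}

\begin{theorem}\label{thm:conv}
Let Assumption \ref{ass} hold, let $1\le p<2$, and let $(u_a,u_b)\in\mathcal B_p$.
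\begin{enumerate}[label=(\arabic*)]
\item If $(\kappa_k)$ is bounded, then every limit point of $(u_k)$ is stationary for \eqref{P}. If, in addition, $(\nabla f(u_k))$ is bounded in $L^2(\Omega)$, then $(u_k)$ is pre-compact in $L^2(\Omega)$.
\item If $\Sigma=\infty$, then the conclusions of (1) hold for a subsequence $(u_k)_{k\in K}$. The set $K$ depends only on the bounds and the parameters.
\end{enumerate}
\end{theorem}
\begin{proof}
The set $\{(v,\TV v):\ v\in U_{ad}\cap BV(\Omega)\}\subset L^2(\Omega)\times\R$ is separable. We apply Lemma \ref{lem:BV} (if $p=1$) or Lemma \ref{lem:Sob} (if $p>1$) to a countable dense subset, with $\eta=1,\frac12,\frac13,\dots$ This gives a countable set $W^b\subset X_p$ of functions below $u_b$ with
\[
\inf_{w\in W^b}\Delta(w,v)=0\qquad\forall v\in U_{ad}\cap BV(\Omega).
\]
Let $W^a$ be the corresponding set for the lower bound, and enumerate $W^a\cup W^b$ as $(w^{(\nu)})$. By \eqref{eq:sum}, there are $c_\nu>0$ such that
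\[
\omega_j^*:=\sum_\nu c_\nu\bar\omega_j(w^{(\nu)})\qquad\text{satisfies}\qquad\sum_j\omega_j^*<\infty.
\]
If $\kappa_k\omega^*_{j_k}\to0$ along some $K$, then Lemma \ref{lem:recovery} and \eqref{eq:triangle} imply \eqref{eq:R}, and Proposition \ref{prop:abstract} applies.

In case (1) we can take $K=\N$. In case (2), suppose that $\kappa_k\omega^*_{j_k}\ge c>0$ for all large $k$. Then $\sigma_j\le\omega_j^*/c$ for all large $j$, which contradicts $\Sigma=\infty$. So a suitable $K$ exists.
\end{proof}

\begin{theorem}\label{thm:free}
Let Assumption \ref{ass} hold, and let each of $u_a,u_b$ belong to $H^1(\Omega)$ or to $C(\bar\Omega)$. Then the conclusions of Theorem \ref{thm:conv}(1) hold without any condition on $(\kappa_k)$.
\end{theorem}
\begin{proof}
Let $v\in U_{ad}\cap BV(\Omega)$ and $\eta>0$. In both cases there is $b\in H^1(\Omega)$ with $u_b-\eta\le b\le u_b$.
Lemma \ref{lem:Sob}, applied to $v-\eta\le b$, gives $w\in H^1(\Omega)$ with $w\le u_b$ and $\Delta(w,v)\le C\eta$. Hence $\limsup e_k^b(v)\le C\eta$, and \eqref{eq:R} holds with $K=\N$.
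\end{proof}

\begin{remark}\label{rem:gamma}
Theorem \ref{thm:conv} does not follow from a convergence of the energies. Let $\Omega=(0,1)^n$, $u_a=u_b=\chi_{\{x_1>1/2\}}$, and $\epsilon_k\rho_k=1$. Let $\Phi'(s)=(s\wedge(1-s))_+$. As in \cite{Modica}, Young's inequality gives $E_k(w)\ge\|\nabla w\|_1+\sqrt2\|\nabla\Phi(w)\|_1$. Thus $\liminf E_k(w_k)\ge1+\sqrt2/4>\TV{u_b}$ for every sequence $w_k\to u_b$ in $L^2(\Omega)$.
\end{remark}

\section{Non-stationary limit points}\label{sec:4}

We now show that the conditions of Theorem \ref{thm:conv} cannot be weakened. The following estimate gives the price of a single hole of the critical size.

\begin{lemma}\label{lem:cell}
Let $r:=2^{-j_k}\le R$, and let $z\in H^1(B_R)$ with $0\le z\le1$, where $B_t:=B_t(0)$. Then
\[
\Big(\frac1{|B_R|}\int_{B_R}z\dd x\Big)^2\le\frac C{\rho_kr^n}\Big(\int_{B_R}|\nabla z|+\epsilon_k|\nabla z|^2\dd x+\rho_k\int_{B_r}z^2\dd x\Big),
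\]
where $C$ depends only on $n$.
\end{lemma}
\begin{proof}
We omit the index $k$. Let $\mathcal E$ be the bracket on the right-hand side, and let $m(t)$ be the mean value of $z$ on $B_t$. Clearly, $m(r)^2\le C\mathcal E/(\rho r^n)$.
From $m'(t)=|B_1|^{-1}t^{-n-1}\int_{B_t}\nabla z\cdot x\dd x$ and Fubini's theorem we get
\begin{equation}\label{eq:kernel}
|m(R)-m(r)|\le C\int_{B_R}|\nabla z|\,(r\vee|x|)^{1-n}\dd x.
\end{equation}
If $n\ge3$, then the Cauchy--Schwarz inequality gives $|m(R)-m(r)|^2\le Cr^{2-n}\mathcal E/\epsilon$. The claim follows from $\epsilon=\rho\ell^2\ge\rho r^2$.

If $n=2$, we split the integral in \eqref{eq:kernel} into the parts $I_1$ over $\{|x|<\epsilon\}$ and $I_2$ over $\{|x|\ge\epsilon\}$. Since $\epsilon/r\le2\sqrt{\epsilon\rho L}\le2(e+\epsilon\rho)$, we have
\[
I_1^2\le C\big(1+(\ln(\epsilon/r))_+\big)\int_{B_R}|\nabla z|^2\dd x\le\frac{CL\mathcal E}\epsilon,\qquad I_2\le\frac{\mathcal E}\epsilon.
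\]
Because $|m(R)-m(r)|\le1$, it follows that $|m(R)-m(r)|^2\le C(I_1^2+I_2)\le CL\mathcal E/\epsilon$. Finally, $\epsilon/L=\rho\ell^2\ge\rho r^2$.
\end{proof}

\subsection{Construction of the bounds}\label{sec:constr}

Let $1\le p<2$ and $\Sigma<\infty$. For $j\ge1$ put $r_j:=2^{-j}$, $s_j:=\sigma_j+j^{-2}$, and $t_j:=s_j(\sum_{i\ge j}s_i)^{-1/2}$. Then $\sum_jt_j<\infty$ and $t_j/s_j\to\infty$. In particular, $t_j\ge j^{-2}$ for large $j$. As $\rho_kr_{j_k}^p\ge2^{-p}\kappa_k\ge2^{-p}/\sigma_{j_k}$, we also have
\begin{equation}\label{eq:xi}
\xi_k:=\big(t_{j_k}\rho_kr_{j_k}^p\big)^{-1}\to0.
\end{equation}
Suppose that for all $j\ge j_0$ we are given a finite set $Z_j$ such that
\begin{equation}\label{eq:Z}
\#Z_j\le Ct_jr_j^{p-n},\qquad\text{the balls }B_{2r_j}(x),\ x\in Z_j,\text{ are disjoint and contained in }\Omega.
\end{equation}
Fix $\gamma\in C_c^\infty(B_2)$ with $0\le\gamma\le1$ and $\gamma=1$ on $B_1$. Fix a non-decreasing $\Theta\in C^\infty(\R)$ with $\Theta(0)=0$ and $\Theta=1$ on $[1,\infty)$, and let $\Theta(\infty):=1$. We define
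\begin{equation}\label{eq:holes}
\Gamma_j:=\sum_{x\in Z_j}\gamma\Big(\frac{\cdot-x}{r_j}\Big),\qquad\Gamma:=\Theta\Big(\sum_{j\ge j_0}\Gamma_j^2\Big).
\end{equation}
Then $0\le\Gamma\le1$, and $\Gamma=1$ on $B_{r_j}(x)$ for all $x\in Z_j$ and $j\ge j_0$.
The chain rule, the Cauchy--Schwarz inequality, and $p\le2$ give
\[
\Gamma^p+|\nabla\Gamma|^p\le C\sum_{j\ge j_0}\big(\Gamma_j^p+|\nabla\Gamma_j|^p\big),
\]
first for finite sums in \eqref{eq:holes} and then in the limit. Hence $\Gamma\in W^{1,p}(\Omega)$ and
\begin{equation}\label{eq:small}
\|\Gamma\|_{W^{1,p}(\Omega)}^p\le C\sum_{j\ge j_0}\#Z_j\,r_j^{n-p}\le C\sum_{j\ge j_0}t_j.
\end{equation}
The right-hand side becomes arbitrarily small if we increase $j_0$.

\subsection{Convergence to the solution of a different problem}

\begin{theorem}\label{thm:counter}
Let $1\le p<2$, and let the parameters satisfy (A3) and $\Sigma<\infty$. Let $c_a<c<c_b$ be real numbers and $\eta>0$. Then there is $u_b\in W^{1,p}(\Omega)$ with
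\[
c\le u_b\le c_b,\qquad\|u_b-c_b\|_{W^{1,p}(\Omega)}\le\eta,
\]
such that the following holds for the bounds $u_a:=c_a$ and $u_b$, and for every $f$ satisfying \ref{A1}.
\begin{enumerate}[label=(\arabic*)]
\item Every limit point $u^*$ of the iterates satisfies $c_a\le u^*\le c$, and it is stationary for the problem with the constant bounds $c_a$ and $c$.
\item Along every convergent subsequence, $R_k^\rho\to0$ and $R_k^\epsilon\to0$.
\item If $(\nabla f(u_k))$ is bounded in $L^2(\Omega)$, then $(u_k)$ is pre-compact in $L^2(\Omega)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Define $h_j$ by $h_j^n=r_j^{n-p}/t_j$. Then $h_j\to0$, since $p<n$ and $t_j\ge j^{-2}$ for large $j$. Moreover, $(r_j/h_j)^n=t_jr_j^p\to0$. Hence the sets
\[
Z_j:=\{x\in h_j\Z^n:\ B_{h_j/2}(x)\subset\Omega\}
\]
satisfy \eqref{eq:Z} for large $j$. We set $u_b:=c_b-(c_b-c)\Gamma$ and choose $j_0$ so large that \eqref{eq:small} gives $\|u_b-c_b\|_{W^{1,p}(\Omega)}\le\eta$.

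We first claim that, along any subsequence,
\begin{equation}\label{eq:claim}
w_k\to w\text{ in }L^2(\Omega),\quad\sup_kE_k(w_k)<\infty\qquad\Longrightarrow\qquad w\le c.
\end{equation}
Let $z_k:=1\wedge(w_k-c)_+$, $j:=j_k\ge j_0$, and $A_j:=\bigcup_{x\in Z_j}B_{h_j/2}(x)$. For $x\in Z_j$, let $m_x$ be the mean value of $z_k$ on $B_{h_j/2}(x)$. On $B_{r_j}(x)$ we have $u_b=c$, and so $z_k\le(w_k-u_b)_+$ there. Summing the estimate of Lemma \ref{lem:cell} over the disjoint balls, we find
\[
\Big(\int_{A_j}z_k\dd x\Big)^2\le Ch_j^n\sum_{x\in Z_j}m_x^2\le\frac{Ch_j^n}{\rho_kr_j^n}E_k(w_k)=C\xi_kE_k(w_k)\to0.
\]
By periodicity, $\chi_{A_j}$ converges weakly in $L^2(\Omega)$ to the positive constant $2^{-n}|B_1|$. Since $z_k\to1\wedge(w-c)_+$ strongly, this proves \eqref{eq:claim}.

(1) Let $u_k\to u^*$ along a subsequence. Let $v$ be Lipschitz with $c_a\le v\le c$. Then $v\in U_{ad}$ and $E_k(v)\to\TV v$. So \eqref{eq:min} gives
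\begin{equation}\label{eq:limsup}
\limsup_kE_k(u_k)\le\TV v+(\nabla f(u^*),v-u^*).
\end{equation}
By Proposition \ref{prop:BV}(2) and truncation, this extends to all $v\in BV(\Omega)$ with $c_a\le v\le c$.
In particular, $E_k(u_k)$ is bounded. Thus $u^*\ge c_a$, and $u^*\le c$ by \eqref{eq:claim}. Since $\TV{u^*}\le\liminf\|\nabla u_k\|_1\le\liminf E_k(u_k)$, inequality \eqref{eq:limsup} is the asserted stationarity.

(2) The choice $v=u^*$ in \eqref{eq:limsup} gives $\limsup E_k(u_k)\le\liminf\|\nabla u_k\|_1$. Therefore $\rho_k\dist(u_k,U_{ad})^2\to0$. As $|s|\,{\max}_\rho(\rho s)\le\rho s_+^2+\rho^{-3}$, we obtain $R_k^\rho\to0$. The estimate $0\le R_k^\epsilon\le\sqrt{\epsilon_k}|\Omega|$ holds for every function in $H^1(\Omega)$.

(3) By Lemma \ref{lem:feas} and \eqref{eq:min} with $w=c$, the sequence $(u_k)$ is bounded in $BV(\Omega)$. The claim follows from Proposition \ref{prop:BV}(1) and Lemma \ref{lem:feas}.
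\end{proof}

Applied to a constant sequence, \eqref{eq:claim} shows that every function in $U_{ad}\cap H^1(\Omega)$ lies below $c$. So these bounds have a Lavrentiev gap. Nevertheless, Theorem \ref{thm:conv}(1) applies to them once the parameters are changed so that $(\kappa_k)$ is bounded.

\begin{corollary}\label{cor:quad}
Let $1\le p<2$ and $\Sigma<\infty$. Let $f(u):=\frac12\|u-1\|_2^2$, $u_a:=-1$, and $0<\tau<|\Omega|^{1/2}$. There is $u_b\in W^{1,p}(\Omega)$ with $0\le u_b\le1$ such that the unique stationary point $\bar u$ of \eqref{P} satisfies $\|\bar u-1\|_2\le\tau$, whereas
\[
u_k\to0\text{ in }L^2(\Omega),\qquad R_k^\rho\to0,\qquad R_k^\epsilon\to0.
\]
In particular, the limit of the iterates is not stationary.
\end{corollary}
\begin{proof}
We apply Theorem \ref{thm:counter} with $(c_a,c,c_b)=(-1,0,1)$. The gradients are bounded by Lemma \ref{lem:feas}, and $0$ is the only stationary point for the bounds $-1$ and $0$. Hence $u_k\to0$. On the other hand,
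\[
\tfrac12\|\bar u-1\|_2^2\le J(u_b)\le\|u_b-1\|_1+\|\nabla u_b\|_1\le C\eta,
\]
and we choose $\eta$ small.
\end{proof}

\begin{example}
The same happens for tracking problems such as Example 1 in \cite{NW}. Let $S$ be the solution operator of the Poisson equation with homogeneous Dirichlet data, and let $f(u):=\frac1{2\beta}\|Su-y_d\|_2^2$ with $\beta>0$ and $0\le y_d\ne0$. Let $\Sigma<\infty$, and take $(c_a,c,c_b)=(-10,0,10)$ in Theorem \ref{thm:counter}.
By the maximum principle, $f(u)\ge f(0)$ for $u\le0$. As $f$ is strictly convex and $\nabla f$ is Lipschitz continuous, we get $u_k\to0$.
But $(\nabla f(0),u_b)+\TV{u_b}=-\beta^{-1}(Su_b,y_d)+\TV{u_b}$ is negative for small $\eta$, so $0$ is not stationary.
\end{example}

\subsection{Smooth bounds}

The bound of Theorem \ref{thm:counter} has holes everywhere. We can also let the holes accumulate only at the boundary. This shows that $C(\bar\Omega)$ cannot be replaced by $C^\infty(\Omega)\cap L^\infty(\Omega)$ in Theorem \ref{thm:free}.

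\begin{theorem}\label{thm:smooth}
Let $\Omega=(0,1)^n$, $1\le p<2$, and $\Sigma<\infty$. There are $\alpha>0$ and $u_b\in C^\infty(\Omega)\cap W^{1,p}(\Omega)$ with $0\le u_b\le1$ such that, for $u_a:=-1$ and $f(u):=\frac\alpha2\|u-1\|_2^2$, the iterates converge in $L^2(\Omega)$ to the non-stationary point $0$.
\end{theorem}
\begin{proof}
Let $N_j:=\lceil(t_jr_j^{p-n})^{1/(n-1)}\rceil$ and $h_j:=1/N_j$. Then $h_j\to0$, and $(r_j/h_j)^{n-1}\le Ct_jr_j^{p-1}\to0$.
Divide the layer $(0,h_j)\times(0,1)^{n-1}$ into $N_j^{n-1}$ cubes of side length $h_j$, and let $Z_j$ be the set of their centers. Then \eqref{eq:Z} holds for large $j$. The sum in \eqref{eq:holes} is locally finite in $\Omega$, so $u_b:=1-\Gamma$ belongs to $C^\infty(\Omega)$.

Let $z_k:=1\wedge(u_k)_+$ and $j:=j_k\ge j_0$. For $x\in Z_j$, let $m_x$ be the mean value of $z_k$ on $B_{h_j/2}(x)$.
Integration along the $x_1$-direction shows that $\int_\Omega z_k\dd x$ exceeds the mean value of $z_k$ on the layer by at most $\|\nabla z_k\|_1$. The Poincar\'e inequality on each cube then gives
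\[
\int_\Omega z_k\dd x\le C_0\|\nabla z_k\|_1+h_j^{n-1}\sum_{x\in Z_j}m_x,
\]
where $C_0$ depends only on $n$. By Jensen's inequality and Lemma \ref{lem:cell},
\[
\Big(h_j^{n-1}\sum_{x\in Z_j}m_x\Big)^2\le h_j^{n-1}\sum_{x\in Z_j}m_x^2\le\frac{Ch_j^{n-1}}{\rho_kr_j^n}E_k(u_k)\le C\xi_kE_k(u_k).
\]
Set $\alpha:=1/(2C_0)$. We use \eqref{eq:min} with $w=0$ and the inequality $u_k(1-u_k)\le z_k-\frac12u_k^2$ to find
\[
E_k(u_k)+\frac\alpha2\|u_k\|_2^2\le\alpha\int_\Omega z_k\dd x+\delta_k\le\frac12E_k(u_k)+C\sqrt{\xi_kE_k(u_k)}+\delta_k.
\]
By \eqref{eq:xi}, this implies $u_k\to0$ in $L^2(\Omega)$. For large $j_0$, estimate \eqref{eq:small} gives $J(u_b)<\alpha/2=J(0)$. As $f$ is convex, $0$ is not stationary.
\end{proof}

\section{Choice of the parameters}\label{sec:5}

We can now classify all parameter sequences. Recall the definitions \eqref{eq:kappa} and \eqref{eq:Sigma}.

\begin{theorem}\label{thm:final}
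Let $n\ge2$ and $1\le p<2$, and let the parameters satisfy (A3).
\begin{enumerate}[label=(\arabic*)]
\item The sequence $(\kappa_k)$ is bounded if and only if, for all bounds in $\mathcal B_p$ and all $f$ satisfying \ref{A1}, every limit point of every sequence of iterates is stationary.
\item We have $\Sigma=\infty$ if and only if, for all bounds in $\mathcal B_p$ and all $f$ satisfying \ref{A1}, every sequence of iterates with bounded $(\nabla f(u_k))$ has a stationary limit point.
\end{enumerate}
Both equivalences remain true if we only admit $f(u)=\frac12\|u-1\|_2^2$, $u_a=-1$, and $u_b\in W^{1,p}(\Omega)$ with $0\le u_b\le1$.
\end{theorem}
\begin{proof}
Theorem \ref{thm:conv} shows that the conditions on the parameters are sufficient. If $\Sigma<\infty$, then Corollary \ref{cor:quad} gives iterates with bounded gradients and without a stationary limit point.
If $(\kappa_k)$ is unbounded, choose $K$ with $\sum_{k\in K}\kappa_k^{-1}<\infty$. The series \eqref{eq:Sigma} for the parameters $(\epsilon_k,\rho_k)_{k\in K}$ converges. By Corollary \ref{cor:quad}, there are bounds for which $(u_k)_{k\in K}$ converges to a non-stationary point.
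\end{proof}

\begin{example}\label{ex:L}
Let $p=1$ and $\epsilon_k=2^{-k}$. For $\rho_k=q^k$ with $1<q\le2$, the sequence $(\kappa_k)$ is bounded. For $q>2$ we have $\Sigma\le\sum_k\kappa_k^{-1}<\infty$. Thus the factor $q=2$ used in \cite{NW} is the largest one that works for all $L^\infty$-bounds.

Now let $\rho_k=k^\beta2^k$ with $\beta\ge0$. Then $\ell_{k+1}\le\ell_k/2$, so the $j_k$ are distinct and $\Sigma=\sum_kk^{-\beta/2}L_k^{1/2}$. The worst case over all bounds in $\mathcal B_1$, for iterates with bounded gradients, is as follows in every dimension $n\ge2$.
\begin{center}
\begin{tabular}{cccl}
\hline
$\beta$&$\sup_k\kappa_k$&$\Sigma$&limit points\\
\hline
$\beta=0$&finite&infinite&all are stationary\\
$0<\beta\le2$&infinite&infinite&one is stationary, others need not be\\
$\beta>2$&infinite&finite&possibly none is stationary\\
\hline
\end{tabular}
\end{center}
\end{example}

\begin{example}
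Let $1<p<2$, $\epsilon_k=2^{-k}$, and $\rho_k=k^\beta2^{kp/(2-p)}$ with $\beta\ge0$. If $n\ge3$, then $(\kappa_k)$ is bounded only for $\beta=0$. If $n=2$, then $L_k$ is comparable to $k$, and $(\kappa_k)$ is bounded exactly for $\beta\le p/(2-p)$. So for bounds in $\mathcal B_p$, the penalty parameter may be larger in the plane by the factor $|\ln\epsilon_k|^{p/(2-p)}$, and this exponent is optimal.
\end{example}

\end{document}
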